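# On the Limits of Randomization in Discriminative Feature Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Discriminative Feature Feedback (DFF), an online learner justifies each prediction by an earlier example, and a wrong prediction is answered with a feature that separates the two examples. Iverson, Lechner and Sabato (2026) found teacher classes of infinite DFF dimension that randomized algorithms can learn. Against an adaptive adversary with $k$ exceptions, they left the best mistake bound of such a class between $k+\Omega(\sqrt k)$ and $2k+\widetilde O(\sqrt k)$. We close this gap, for known $k$ and an unbounded horizon.

The answer depends on the number of labels $m$. For finite $m\ge3$, every class of infinite dimension requires $\frac{m-1}{m-2}(k+1)$ expected mistakes, and some class meets this bound up to an additive term that is independent of $k$. The infimum over all classes of infinite dimension with finitely many labels is exactly $k+(2k+1)\binom{2k}{k}4^{-k}$, and a class with countably many labels has exactly this value. The first lower bound lets the adversary use teachers from outside the class in individual rounds. If this is forbidden, the second formula is the exact answer already for two labels. We also remove the logarithmic factor and the dependence on the horizon from their three-label bound for oblivious adversaries.

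**Keywords:** Discriminative Feature Feedback, mistake bounds, randomization, adaptive adversaries

## 1. Introduction

Discriminative Feature Feedback (Dasgupta et al., 2018) models a teacher who explains the learner's errors. The learner supports its prediction by pointing to an earlier example with the predicted label. If it is wrong, it receives the correct label and a feature that tells the two examples apart. Bar Oz et al. (2025) showed that the optimal deterministic mistake bound of a teacher class in the realizable setting equals its *DFF dimension*.

Iverson et al. (2026) discovered that randomized learners can succeed even when this dimension is infinite. They also studied how small the mistake bound of such a class can be when $k$ rounds may deviate from the true teacher. For adaptive adversaries, they gave a class with uncountably many labels and mistake bound $2k+\widetilde O(\sqrt k)$. They also proved a lower bound of $2k-2$ for a particular three-label class $\mathcal T_3$. The only lower bound known for all classes was $k+\Omega(\sqrt k)$. This left open whether any class of infinite dimension admits vanishing regret against an adaptive adversary.

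We show that such a class exists with infinitely many labels, and that none exists with finitely many. The bounds involve two quantities:
$$\lambda_m:=\frac{m-1}{m-2},\qquad r_k:=(2k+1)\binom{2k}{k}4^{-k}=(1+o(1))\,2\sqrt{k/\pi}.$$

Our lower bounds hold for *every* class of infinite DFF dimension with $m<\infty$ labels:

- An adaptive adversary forces $\lambda_m(k+1)$ expected mistakes if $m\ge3$, and unboundedly many if $m=2$. This adversary may use teachers from outside the class in individual rounds.
- An adaptive adversary that uses only teachers from the class forces $k+r_k$ expected mistakes.

Our upper bounds show that these are the only obstacles:

- For each $m\ge3$, a class of infinite dimension with $m$ labels and a finite history has mistake bound at most $\lambda_m\big(k+\min\{r_k,O(m\log m)\}\big)$. With countably many labels and a countable history, the optimal bound is $k+r_k$.
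- For fixed $m\geq3$, the best non-trivial class of dimension $d$ has mistake bound $k+\Theta(\sqrt k+\min\{d,k\})$. The previous upper bound in terms of $d$ was $k+O(\sqrt{kd}+d)$.
- The class $\mathcal T_3$ has mistake bound $2k+O(\sqrt k)$ against adaptive adversaries, and $k+\Theta(\sqrt k)$ against oblivious ones.

The main tool is an explicit potential function that stays finite on infinite classes. It yields both the adversary and the learner behind the exact value $k+r_k$.

### Related work

DFF with exceptions was studied for the component model by Dasgupta and Sabato (2020) and Sabato (2023), and for general classes by Bar Oz et al. (2025). The question about the *best* class of a given dimension comes from Table 1 of Iverson et al. (2026), which is the closest work to ours. We borrow their device of features that identify the teacher unless the true label is at one particular offset from the prediction. In their classes this offset is fixed. In ours, the learner randomizes it through its choice of explanation.

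In Online Learning, the optimal randomized mistake bound for Littlestone dimension $d$ is $k+\Theta(\sqrt{kd}+d)$ (Filmus et al., 2023, following Ben-David et al., 2009). For two experts, Filmus et al. (2023) obtain the exact value $k+r_k/2$. Our value $k+r_k$ therefore corresponds to exactly twice the two-expert regret. Filmus et al. (2024) compare randomization and adaptivity under bandit feedback.

Tracking the remaining error budget of each hypothesis is a standard technique (Cesa-Bianchi et al., 1996), as is deriving potentials from random walks (Abernethy et al., 2008). Our potential is a discrete, budgeted relative of the fixed-horizon "max potential" (Abbasi-Yadkori et al., 2017; Kobzar et al., 2020). We also use the connection between Littlestone dimension and thresholds, due to Shelah and Hodges, as stated by Alon et al. (2019). A multiclass version appears in Jung et al. (2020).

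## 2. Preliminaries

Let $\mathcal X$ be a domain, $\mathcal Y$ a label set, and $\Phi\subseteq\{0,1\}^{\mathcal X}$ a set of features. We write $1_x$ for the indicator of $\{x\}$, and $a_+:=\max\{a,0\}$.

**Definition 1 (Bar Oz et al., 2025)** *A teacher $h=(f_h,\psi_h)$ consists of maps $f_h:\mathcal X\to\mathcal Y$ and $\psi_h:\mathcal X^2\to\Phi\cup\{\perp\}$. Whenever $f_h(x)\ne f_h(\hat x)$, the value $\psi_h(x,\hat x)$ must be a feature that equals $1$ on $x$ and $0$ on $\hat x$.*

A learning problem consists of a class $\mathcal T$ of teachers and a nonempty *history* $H\subseteq\mathcal X\times\mathcal Y$ with which they all agree. It is *non-trivial* if two of its teachers label some example differently. Round $t$ has three steps.

- The adversary selects an example $x_t$ and a *round teacher* $g_t$, and shows $x_t$.
- The learner outputs a pair $(\hat x_t,\hat y_t)\in H\cup\{(x_s,y_s):s<t\}$.
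- The learner observes $y_t=f_{g_t}(x_t)$. If $\hat y_t\neq y_t$, the round is a mistake, and the learner also observes $\phi_t=\psi_{g_t}(x_t,\hat x_t)$.

A round *contradicts* $h$ if $f_h(x_t)\ne y_t$, or if it is a mistake and $\psi_h(x_t,\hat x_t)\ne\phi_t$. In the $k$-non-realizable setting, every run must contradict some $h\in\mathcal T$ at most $k$ times. A teacher that has been contradicted $c$ times has $\ell_h:=(k+1-c)_+$ *lives*. The requirement is thus that some teacher always has a life left.

We use the two adversaries of Iverson et al. (2026). An *adaptive* adversary chooses $(x_t,g_t)$ after seeing the earlier rounds. An *oblivious* adversary fixes in advance the whole sequence, a true teacher $h^*\in\mathcal T$, and a set $B$ of at most $k$ rounds outside of which it answers as $h^*$ does.

Their definition does not require $g_t\in\mathcal T$, and neither does ours. We call an adversary *proper* if it always chooses $g_t\in\mathcal T$. Section 5.4 treats this restriction.

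Let $M$ be the number of mistakes. We denote by $\mathcal M_k^{\rm adapt}(\mathcal T,H)$ and $\mathcal M_k^{\rm obl}(\mathcal T,H)$ the infimum, over randomized learners that know $k$, of the supremum of $\mathbb E[M]$ over adversaries and finite horizons $T$. We omit $H$ when it is clear. Asymptotic statements assume $k\ge1$.

A *shattered tree* is a rooted tree, with all leaves at the same depth, that has the following properties.

- Each internal node $v$ carries an example $x_v$.
- Each edge $e$ leaving $v$ is a pair $(\hat x,\hat y)$ and carries a response $(y_e,\phi_e)$ with $y_e\ne\hat y$. Following $e$ produces the labeled example $(x_v,y_e)$.
- The edges leaving $v$ are exactly the pairs in $H$ and the labeled examples produced on the path to $v$.
- For every path from the root, some $h\in\mathcal T$ satisfies $f_h(x_v)=y_e$ and $\psi_h(x_v,\hat x)=\phi_e$ along the whole path.

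The *DFF dimension* is the supremum of the heights of shattered trees. It equals the optimal deterministic mistake bound for $k=0$ (Bar Oz et al., 2025).

We use one earlier lower bound, which comes from prediction with two experts. Every non-trivial class satisfies
$$\mathcal M_k^{\rm adapt}\ge\mathcal M_k^{\rm obl}\ge k+\Omega(\sqrt k)\tag{1}$$
with an absolute constant (Iverson et al., 2026, Observation 7; see also Filmus et al., 2023).

## 3. Main Results

Table 1 gives the infimum of the optimal mistake bound over non-trivial classes of dimension $d$.

| Adversary | Number of labels | $d=\infty$ | $1\le d<\infty$ |
|---|---|---|---|
| adaptive | $2$ | $\infty$ [T2] | at least $d/2$ [L3] |
| adaptive | at most $m$, for fixed $m\ge3$ | $\lambda_mk+O(1)$ [T2, T7] | $k+\Theta(\sqrt k+\min\{d,k\})$ [T11] |
| adaptive | any finite number | exactly $k+r_k$ [T2, T7] | $k+\Theta(\sqrt k)$ [T7] |
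| oblivious | at most $m$, for any $m\ge3$ | $k+\Theta(\sqrt k)$ [T13] | $k+\Theta(\sqrt k)$ [T13] |

*Table 1: Best-class mistake bounds. T and L refer to our theorems and lemmas. The $\Omega(\sqrt k)$ terms come from (1). Only the constants in the second row depend on $m$.*

Section 4 proves the lower bounds. They have a qualitative consequence: if a class with finitely many labels admits regret $o(k)$ against adaptive adversaries, then it has a finite *deterministic* mistake bound in the realizable setting.

Section 5 constructs matching classes. For $d=\infty$ and $3\le m<\infty$, the best value lies between
$$\max\{\lambda_m(k+1),\;k+r_k\}\qquad\text{and}\qquad\lambda_m(k+r_k).$$
The best regret is therefore $\Theta(k/m+\sqrt k)$, uniformly in $m$ and $k$. For $k=0$ the two bounds coincide. Section 6 treats $\mathcal T_3$ and oblivious adversaries.

We do not determine the joint dependence on $m$ and a finite $d$. We also do not claim that $k+r_k$ is optimal among classes with infinitely many labels, where our lower bound is only (1).

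## 4. Lower bounds for every teacher class

**Theorem 2** *Let $(\mathcal T,H)$ have infinite DFF dimension and $m<\infty$ labels, and let $k\ge0$.*

1. *If $m=2$, then $\mathcal M_k^{\rm adapt}=\infty$. If $m\ge3$, then $\mathcal M_k^{\rm adapt}\ge\lambda_m(k+1)$.*
2. *$\mathcal M_k^{\rm adapt}\ge k+r_k$, even if only proper adversaries are allowed.*

Part 1 follows from Lemma 3. Part 2 follows from Lemmas 5 and 6. To let the horizon grow, both proofs use the following inequality, valid for $p\in[0,1]$ and $C,c,T>0$:
$$\max\{(1-p)C,\;pT/c\}\ge C-cC^2/T.\tag{2}$$
To check it, distinguish whether $p\ge cC/T$.

### 4.1. A lower bound from the number of labels

The adversary must commit to a label before the learner responds. However, it can prepare a different feature for each possible explanation. It therefore only needs to guess the label that the shattered tree prescribes for the learner's response.

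**Lemma 3** *Let $(\mathcal T,H)$ have DFF dimension $d$ and $m<\infty$ labels.*

1. *If $m=2$, then $\mathcal M_0^{\rm adapt}\ge d/2$.*
2. *If $m\ge3$ and $d=\infty$, then $\mathcal M_k^{\rm adapt}\ge\lambda_m(k+1)$.*
3. *If the class is non-trivial, then $\mathcal M_k^{\rm adapt}\ge k+\min\{d,k\}/m$.*

**Proof** The adversary descends a shattered tree, one edge per round. At a node $v$, let $L$ be the set of labels $y_e$ on its outgoing edges. The adversary presents $x_v$ and draws $y$ uniformly from $L$. It picks an edge $e'$ with $y_{e'}=y$, and a teacher $h\in\mathcal T$ that is consistent with the path extended by $e'$.

The round teacher $g$ equals $h$, except that
$$\psi_g(x_v,\hat x):=\phi_e\quad\text{for every outgoing edge } e=(\hat x,\hat y)\text{ with }y_e=y.$$
This is well defined: all available pairs agree with $h$, so distinct edges have distinct $\hat x$. It is a teacher, because each $\phi_e$ is the answer of some teacher that labels $x_v$ and $\hat x$ differently.

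The learner's response is an edge $e=(\hat x,\hat y)$. If $y_e=y$, we call the round a *free* mistake, and the adversary follows $e$. Otherwise it follows $e'$, and if the round is a mistake we call it *paid*. In both cases, the path produces exactly the labeled examples that the learner has seen, so the next response is again an edge.

A teacher that is consistent with the path is contradicted only in paid rounds. In addition, a paid round does not contradict the teacher $h$ picked in that round, since $g$ and $h$ agree on the chosen explanation.

Given the past and the learner's response, $y$ is uniform on $L$. The round is free with probability $1/|L|\ge1/m$. It is paid with probability $|L\setminus\{\hat y,y_e\}|/|L|\le(m-2)/|L|$. Let $F$ and $P$ count the free and paid mistakes in a descent of $\tau$ steps, where $\tau$ is a bounded stopping time. Then
$$\mathbb E[F]\ge\mathbb E[\tau]/m,\qquad\mathbb E[P]\le(m-2)\,\mathbb E[F].$$

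For part 1, no mistake is paid. The adversary descends a whole tree, of any finite height at most $d$.

For part 2, take a tree of height $T$. Stop the descent at the $(k+1)$-th paid mistake, and use that round's teacher $h$ from then on. Every run has at most $k$ exceptions. Let $p:=\mathbb P(P\le k)$. Then $\mathbb E[M]\ge pT/m$, and also
$$\mathbb E[M]\ge\mathbb E[F]+\mathbb E[P]\ge\lambda_m\mathbb E[P]\ge(1-p)\lambda_m(k+1).$$
Apply (2) and let $T\to\infty$.

For part 3, descend for $\min\{d,k\}$ steps and fix a teacher $h$ that is consistent with the path. By non-triviality, some $h'\in\mathcal T$ disagrees with $h$ on an example $x$. Present $x$ repeatedly, choosing $h$ or $h'$ by a fair coin, until $h'$ has been used $k-P$ times. This takes $2(k-P)$ rounds in expectation, and each is a mistake with probability at least $1/2$. As $T\to\infty$, the resulting lower bound tends to $k+\mathbb E[F]$. ∎

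### 4.2. A potential function

A *profile* is a family $\ell=(\ell_h)$ of integers in $\{0,\dots,k+1\}$, with an arbitrary index set. *Charging* an entry lowers it by one, unless it is zero. For integers $j,s\ge0$, define
$$\delta_j(s):=\binom{2j+s}{j}2^{-(2j+s)},\qquad\gamma_j(s):=\sum_{i=0}^{s-1}\delta_j(i).$$
We also allow $s=\infty$, with $\delta_j(\infty):=0$ and $\infty\pm1=\infty$. For a profile $\ell$, set
$$S_j:=\sum_h(\ell_h-j)_+,\qquad\Psi(\ell):=\sum_{j\ge0}\gamma_j(S_j),\qquad D_h:=\sum_{j<\ell_h}\delta_j(S_j-1).$$

**Lemma 4** *Let $\ell$ be a nonzero profile.*

1. *Charging entries never increases $\Psi$, and $1\le\Psi(\ell)\le k+1+r_k$. The lower bound is attained if the entries sum to $1$. The upper bound is attained if infinitely many entries equal $k+1$. Also, $\Psi(\ell)\le2\max_h\ell_h$.*
2. *Charging a finite set $A$ of entries lowers $\Psi$ by at least $\sum_{h\in A}D_h$, with equality if $|A|=1$.*
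3. *Charging all entries except $h$ lowers $\Psi$ by at least $1-D_h$, with equality if at most one entry exceeds $\ell_h$. Charging all entries lowers $\Psi$ by at least $1$.*

**Proof** Write $c_j:=\delta_j(0)=\binom{2j}j4^{-j}$. For $j\ge1$, the formula for $\delta_j$ also gives $\delta_j(-1)=c_j$. Each $\delta_j$ is non-increasing, since
$$\frac{\delta_j(s+1)}{\delta_j(s)}=\frac{2j+s+1}{2j+2s+2}\le1.$$
Pascal's rule gives $2\delta_{j+1}(i)=\delta_j(i+1)+\delta_{j+1}(i-1)$. Summing over $0\le i<s$ yields
$$\gamma_{j+1}(s)-\gamma_j(s)=c_{j+1}-c_j+\delta_j(s)-\delta_{j+1}(s-1).\tag{3}$$
For $s\ge1$ we have $\gamma_0(s)=2-\delta_0(s-1)$. Taking limits shows that $\gamma_j(\infty)=1+c_j\le2$, and that both identities also hold for $s=\infty$.

Since $(2j-1)c_{j-1}=2jc_j$, induction gives $\sum_{j\le k}c_j=(2k+1)c_k=r_k$. Part 1 now follows from the monotonicity of $\gamma_j$, from $\gamma_0(1)=1$, and from $S_j=0$ for $j\ge\max_h\ell_h$.

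Charging $h$ lowers $S_j$ by one exactly when $j<\ell_h$, so it lowers $\Psi$ by $D_h$. Because $\delta_j$ is non-increasing, charging other entries first can only increase $D_h$. This proves part 2.

For part 3, let $u:=\max_g\ell_g$ and $a:=\ell_h$. If all entries are charged, take $a:=0$ and read $D_h$ as $0$. The new profile $\ell'$ has $S'_j=S_{j+1}+\mathbf 1\{j<a\}$. Hence
$$\Psi(\ell)-\Psi(\ell')=\gamma_0(S_0)+\sum_{j<u}\big[\gamma_{j+1}(S_{j+1})-\gamma_j(S_{j+1})\big]-\sum_{j<a}\delta_j(S_{j+1}).$$
Substitute (3). The terms $c_{j+1}-c_j$ sum to $c_u-1$, and $\delta_u(S_u-1)=\delta_u(-1)=c_u$. We obtain
$$\begin{aligned}\Psi(\ell)-\Psi(\ell')&=1-\sum_{j<u}\delta_j(S_j-1)+\sum_{a\le j<u}\delta_j(S_{j+1})\\&=1-D_h+\sum_{a\le j<u}\big[\delta_j(S_{j+1})-\delta_j(S_j-1)\big].\end{aligned}$$
For $j<u$, we have $S_j=S_{j+1}+|\{g:\ell_g>j\}|\ge S_{j+1}+1$. Each bracket is therefore nonnegative. If at most one entry exceeds $a$, all the brackets vanish. ∎

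### 4.3. A lower bound from thresholds

We say that $\mathcal T$ *contains thresholds* if for every $N$ there are labels $y\ne y'$, examples $\xi_1,\dots,\xi_N$ and teachers $h_0,\dots,h_N\in\mathcal T$ such that $f_{h_i}(\xi_j)$ equals $y$ for $i<j$ and $y'$ for $i\ge j$.

**Lemma 5** *A class with finitely many labels and infinite DFF dimension contains thresholds.*

**Proof** For a label $y$, let $L_y$ be the Littlestone dimension of the binary class $\{\mathbf 1\{f_h(\cdot)=y\}:h\in\mathcal T\}$. Suppose that all $L_y$ are finite. For each $y$, run a binary predictor with mistake bound $L_y$ (Littlestone, 1988). Predict an available label whose predictor outputs $1$ if there is one, and predict arbitrarily otherwise.

In every mistake round, either some binary predictor errs or the true label appears for the first time. The deterministic mistake bound is thus at most $m+\sum_yL_y$, a contradiction. Hence $L_y=\infty$ for some $y$.

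A binary class of Littlestone dimension at least $2^n$ has points $\xi_1,\dots,\xi_n$ and functions $b_1,\dots,b_n$ with $b_i(\xi_j)=1$ if and only if $i\le j$ (Alon et al., 2019, Theorem 3). This gives arbitrarily long sequences of teachers $g_i$ with $f_{g_i}(\xi_j)=y$ if and only if $i\le j$. Color each pair $j<i$ by $f_{g_i}(\xi_j)$. By Ramsey's theorem, for large $n$ there are $N+1$ indices whose pairs all have one color $y'$. Renumber them $1,\dots,N+1$ and set $h_i:=g_{i+1}$. ∎

The next adversary tosses a fair coin between two teachers, as in the two-expert bound. It also runs a binary search between them, which preserves a reserve of teachers that agree with all labels so far. A teacher that falls behind the reserve is replaced.

**Lemma 6** *If $\mathcal T$ contains thresholds, then $\mathcal M_k^{\rm adapt}\ge k+r_k$, even for proper adversaries. The label set may be infinite.*

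**Proof** Fix a horizon $T$ and take $N=2^T-1$. The adversary maintains an interval $I\subseteq\{0,\dots,N\}$ and indices $a\le\min I$ and $b\ge\max I$. It also maintains integers $u,v\ge w\ge0$ with the following invariant: $h_a$ has at least $u$ lives, $h_b$ has at least $v$, and every $h_i$ with $i\in I$ has at least $w$. Initially $I=\{0,\dots,N\}$, $a=0$, $b=N$ and $u=v=w=k+1$.

In each round the adversary presents $\xi_j$, where $j$ is the first index of the upper half of $I$. The teacher $h_a$ and the lower half label it $y$. The teacher $h_b$ and the upper half label it $y'$. A fair coin selects $h_a$ or $h_b$ as the round teacher, and $I$ is replaced by the half that agrees with the selection.

If $h_a$ is selected, the update is as follows.

- After a mistake, charge $v$ and $w$, and keep $u$.
- After a correct prediction with $v>w$, charge $v$.
- After a correct prediction with $v=w$, replace $b$ by $\max I$ and keep all three numbers.

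The update for $h_b$ is symmetric. The invariant is preserved: the round teacher is never contradicted, and a correct round does not contradict the retained half of $I$.

The sum $u+v$ decreases by at most one per round. If it reaches $1$, the adversary stops tossing coins, and thereafter uses the teacher whose bound is positive. Thus every run is $k$-non-realizable.

Let $\Psi$ be the potential of the infinite profile $(u,v,w,w,\dots)$, and let $D_a,D_b$ refer to its first two entries. By Lemma 4, $\Psi$ starts at $k+1+r_k$, and it equals $1$ when the adversary stops.

Suppose that $h_a$ is selected. A mistake charges every entry except the first, and at most one entry exceeds the first. So $M+\Psi$ increases by exactly $D_a$. A correct prediction decreases $M+\Psi$ by exactly $D_b$. This includes the case $v=w$, where $D_b=0$ because $S_j=\infty$ for all $j<w$. The case of $h_b$ is symmetric.

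Consequently, predicting $y$ changes $M+\Psi$ by $\pm D_b$ with equal probabilities, and predicting $y'$ changes it by $\pm D_a$. Any other prediction cannot decrease it. Hence $M+\Psi$ is a submartingale.

Let $p$ be the probability that the adversary has not stopped by the end of round $T$. The final potential has expectation at most $1+p(k+r_k)$, so $\mathbb E[M]\ge(1-p)(k+r_k)$. Each coin toss causes a mistake with probability at least $1/2$, so also $\mathbb E[M]\ge pT/2$. Apply (2) and let $T\to\infty$. ∎

## 5. Teacher classes that match the lower bounds

**Theorem 7** *For every $m\in\{3,4,\dots,\infty\}$ and $d\in\{1,2,\dots,\infty\}$, there is a countable non-trivial class $\mathcal R_{m,d}$ with $m$ labels and DFF dimension $d$ that satisfies the following for all $k\ge0$.*

1. *If $m<\infty$, its history has $m(m-1)$ examples, and for an absolute constant $C$,*
$$\mathcal M_k^{\rm adapt}(\mathcal R_{m,d})\le\lambda_m\big(k+\min\{r_k,\;Cm\log m\}\big).$$
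2. *If $m=\infty$, its history is countable and $\mathcal M_k^{\rm adapt}(\mathcal R_{\infty,d})\le k+r_k$, with equality for $d=\infty$.*

We prove the theorem using Lemmas 8–10.

### 5.1. The construction

Let $\mathcal Y=\mathbb Z_m$, or $\mathcal Y=\mathbb Z$ if $m=\infty$. Let $U=\{1,\dots,d\}$, or $U=\mathbb N$ if $d=\infty$. Let $\mathcal F$ be the set of finitely supported maps $U\to\mathcal Y$. The domain consists of $U$ and two further kinds of examples, whose labels are the same for all teachers:

- A *history example* $z_{y,s}$ with label $y$, for each $y\in\mathcal Y$ and $s\in\mathcal Y\setminus\{0\}$.
- Two *name examples* $\nu_f,\nu'_f$ with label $0$, for each $f\in\mathcal F$.

The history consists of all pairs $(z_{y,s},y)$. Let $\phi_{f,x}$ be the indicator of $\{x,\nu_f,\nu'_f\}$. For a fixed $x$, these features differ from each other and from $1_x$. The class $\mathcal R_{m,d}$ has one teacher for each $f\in\mathcal F$, with
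$$\psi_f(x,\hat x):=\begin{cases}\perp&\text{if }f(x)=f(\hat x),\\ \phi_{f,x}&\text{if }\hat x=z_{y,s}\text{ and }f(x)\notin\{y,y+s\},\\ 1_x&\text{otherwise.}\end{cases}$$

In any class, we call a mistake *informative* if it contradicts all teachers except at most one. In $\mathcal R_{m,d}$, a mistake with explanation $z_{\hat y,s}$ is *silent* if the true label is $\hat y+s$.

**Lemma 8** *The class $\mathcal R_{m,d}$ has DFF dimension $d$. Every non-silent mistake with a history example as its explanation is informative, whichever feature is returned.*

**Proof** A learner that memorizes labels errs at most once on each element of $U$, and nowhere else. Conversely, present the elements of $U$ in order. Answer the explanation $z_{\hat y,s}$ with the label $\hat y+s$, answer any other response $(\hat x,\hat y)$ with $\hat y+1$, and always return $1_x$. Every finite prefix of this run is realizable and consists of mistakes. Hence the dimension is $d$.

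In a non-silent mistake, each teacher $f$ with the observed label would return $\phi_{f,x}$. These features are distinct, so at most one of them matches the observed feature. ∎

### 5.2. A learner for adaptive adversaries

Our adaptive learners assign a weight $W_y\ge0$ to each label. They predict $y$ with probability $p_y=W_y/W$, where $W=\sum_yW_y$, and predict arbitrarily if $W=0$. In both cases,
$$p_y(W-W_y)=(1-p_y)W_y.\tag{4}$$

> **Algorithm 1** (input: $k$ and an integer $n\ge2$). In each round:
>
> 1. Receive $x$, and compute $D_h$ from the current lives $(\ell_h)_{h\in\mathcal T}$.
> 2. Set $W_y:=\max\{D_h:f_h(x)=y\}$, with $\max\emptyset:=0$.
> 3. Draw $\hat y$ from $p$, and independently draw $s$ uniformly from $\{1,\dots,n\}$.
> 4. Output $(z_{\hat y,s},\hat y)$, observe the feedback, and update the lives.

The maxima exist, since $D_h$ depends on $h$ only through $\ell_h$. Also, $D_h>0$ requires $S_j<\infty$ for some $j<\ell_h$. Only finitely many teachers satisfy this, so $W$ is finite.

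**Lemma 9** *Started from a life profile $\ell$, Algorithm 1 makes at most $\Psi(\ell)-1\le k+r_k$ informative mistakes in expectation, against any adaptive adversary.*

**Proof** Let $N$ count the informative mistakes. Condition on the past and on the adversary's current choice, and let $y$ be the true label.

With probability $p_y$ the prediction is correct. Then, for every $y'\ne y$ with $W_{y'}>0$, a teacher attaining $W_{y'}$ is contradicted. By parts 1 and 2 of Lemma 4, $N+\Psi$ decreases by at least $W-W_y$.

An informative mistake can spare only a teacher with label $y$. By part 3 of Lemma 4, it increases $N+\Psi$ by at most $W_y$. Any other mistake does not increase $N+\Psi$.

The expected change is thus at most $(1-p_y)W_y-p_y(W-W_y)$, which is zero by (4). Some teacher always has a life left, so $\Psi\ge1$ at the end of the run. ∎

For fixed $m$, the term $r_k$ can be replaced by a constant. The reason is that silent mistakes also cost lives, which Lemma 9 ignores. The proof of the next lemma is in Appendix A.

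**Lemma 10** *For finite $m\geq3$, we have $\mathcal M_k^{\rm adapt}(\mathcal R_{m,d})\le\lambda_m(k+Cm\log m)$ for an absolute constant $C$.*

**Proof of Theorem 7** Suppose $n\le m-1$. Condition on the past, the round teacher, and a wrong prediction $\hat y$. At most one value of $s$ makes the mistake silent. By Lemmas 8 and 9,
$$(1-1/n)\,\mathbb E[M]\le k+r_k.$$
For finite $m$, take $n=m-1$ and combine this with Lemma 10. For $m=\infty$, let $n\to\infty$. The indicators of the initial segments of $\mathbb N$ show that $\mathcal R_{\infty,\infty}$ contains thresholds, so Lemma 6 gives equality. ∎

### 5.3. Classes of finite dimension

**Theorem 11** *Let $m\ge3$ and $d,k\ge1$ be finite. The infimum of $\mathcal M_k^{\rm adapt}$ over non-trivial classes of dimension $d$ with at most $m$ labels lies between*
$$k+\Omega\big(\sqrt k+\min\{d,k\}/m\big)\qquad\text{and}\qquad k+O\big(\sqrt k+\min\{d,k/m\}\big),$$
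*with absolute constants.*

The lower bound combines (1) with part 3 of Lemma 3. Theorem 7 gives the upper bound $k+O(\sqrt k+k/m)$. Appendix B completes the proof by showing that
$$\mathcal M_k^{\rm adapt}(\mathcal R_{3,d})\le k+2d+1+\sqrt{2k+4d+5}.\tag{5}$$

### 5.4. Proper adversaries

The round teachers in Lemma 3 combine answers from several members of the class. If this is forbidden, the number of labels no longer matters.

**Theorem 12** *Suppose that only proper adaptive adversaries are allowed. For every $k\ge0$, the minimum of the optimal mistake bound over classes of infinite dimension with finitely many labels is $k+r_k$. A single class with two labels and a countable history attains it for all $k$.*

**Proof** The lower bound is part 2 of Theorem 2. For the upper bound, we modify the construction of Section 5.1.

Take $\mathcal Y=\{0,1\}$, $U=\mathbb N$, and history examples $z_{y,s}$ for all $s\ge1$. A teacher is a pair of finitely supported maps $f:U\to\{0,1\}$ and $\theta:U\to\{0,1,2,\dots\}$, and it has its own two name examples. When $x$ and $\hat x$ have different labels, the teacher returns $1_x$ in two cases: if $\hat x$ is not a history example, or if $x\in U$ and $\hat x=z_{y,\theta(x)}$ for some $y$. Otherwise it returns the indicator of $x$ and its two names.

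On a fresh $x\in U$, any response can be answered by the opposite label and $1_x$, through a suitable choice of $f(x)$ and $\theta(x)$. So the dimension is infinite.

A proper adversary fixes $\theta$ before Algorithm 1 draws $s$. Each mistake therefore returns the names of the round teacher, and is informative, with conditional probability at least $1-1/n$. The proof of Lemma 9 does not depend on the class. Apply it and let $n\to\infty$. ∎

## 6. Tight bounds for $\mathcal T_3$

The class $\mathcal T_3$ of Iverson et al. (2026) has labels $\mathbb Z_3$, one history example for each label, and a teacher for each labeling $f$ of $\mathbb N$ that agrees with the history. The feedback is $1_x$ if $f(x)=f(\hat x)+1$, and it is a feature that determines $f$ if $f(x)=f(\hat x)+2$. With a history example as the explanation, a mistake with $y=\hat y+2$ is therefore informative. We call the other mistakes silent.

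They proved an adaptive lower bound of $2k-2$ for this class, and an oblivious upper bound of $k+O(\sqrt{k\log k}+\log T)$.

**Theorem 13** *For every $k\ge0$,*
$$2k+2\le\mathcal M_k^{\rm adapt}(\mathcal T_3)\le2k+2r_k.$$
*For $k\ge1$, the class $\mathcal T_3$ and each class $\mathcal R_{3,d}$ satisfy $\mathcal M_k^{\rm obl}=k+\Theta(\sqrt k)$, with absolute constants.*

**Proof** The lower bounds follow from Theorem 2 and (1). The oblivious upper bound is proved in Appendix C.

For the adaptive upper bound, define $W_y$ as in Algorithm 1 and use history examples as explanations. By Lemma 4, predicting $\hat y$ when the label is $y$ changes $M+2\Psi$ by at most
$$G(\hat y,y):=\begin{cases}-2(W-W_y)&\text{if }y=\hat y,\\1-2(W-W_y)&\text{if }y=\hat y+1,\\2W_y-1&\text{if }y=\hat y+2.\end{cases}$$
The diagonal of $G$ is nonpositive, and
$$G(y,y+1)+G(y+1,y)=-2(W-W_{y+1}-W_y)\le0.$$
So for every distribution $q$ of the label, predicting according to $q$ gives $q^\top Gq\le0$. By the minimax theorem, a single prediction distribution has nonpositive expected change for all three labels. A learner that uses it satisfies $\mathbb E[M]\le2(k+1+r_k)-2$. ∎

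## Appendix A. Proof of Lemma 10

The learner always explains $\hat y$ by $z_{\hat y,s}$, with $s$ uniform in $\{1,\dots,m-1\}$. Each mistake is then silent with conditional probability exactly $\sigma:=1/(m-1)\le1/2$. Let $N$ count the non-silent mistakes, so that $\mathbb E[M]=\lambda_m\mathbb E[N]$. Set
$$\alpha:=1+\sigma/4,\qquad\beta:=1+\sigma^2/32,\qquad K:=16/\sigma.$$

The first phase lasts until $N=k+1$. The learner keeps a counter $a_h$ for each teacher, initially zero.

- After a non-silent mistake, it increments the counter of the uncontradicted teacher, if there is one.
- After any other round, it decrements every positive counter whose teacher has the wrong label.

By induction, $h$ has been contradicted at least $N-a_h$ times.

Let $W_y$ be the sum of $\alpha^{a_h}$ over the teachers with $a_h\ge1$ and $f_h(x)=y$. The learner predicts with these weights. Let $Z:=\sum_h(\alpha^{a_h}-1)$, so that $Z\le W$.

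Suppose the true label is $y$. A correct round or a silent mistake lowers $Z$ by $(\alpha-1)(W-W_y)/\alpha$. A non-silent mistake raises it by at most $(\alpha-1)(W_y+1)$. By (4), the expected change of $\beta^N(Z-K)$ is at most $\beta^N(1-p_y)$ times
$$(\alpha-1)\Big[(1-\sigma)\big(\beta-\tfrac1\alpha\big)W_y-\tfrac\sigma\alpha W+(1-\sigma)\beta\Big]+(1-\sigma)(\beta-1)(Z-K).$$
We have $\beta-1/\alpha\le\sigma/3$, $1/\alpha\ge8/9$ and $(1-\sigma)\beta\le1$. The expression is therefore at most
$$\frac\sigma4\Big(1-\frac{\sigma W}2\Big)+\frac{\sigma^2Z}{32}-\frac\sigma4\le0.$$

Stop at the end of the first phase or at the horizon, whichever comes first. At this time, $\mathbb E[\beta^NZ]\le K\,\mathbb E[\beta^N]\le K\beta^{k+1}$. Let $\mathcal E$ be the event that $N$ has reached $k+1$. It follows that $\mathbb E[Z\mathbf 1_{\mathcal E}]\le K$.

On $\mathcal E$, every teacher has $\ell_h\le a_h\le\log_\alpha(1+Z)$. The learner then switches to Algorithm 1 with the current lives. By Lemmas 4, 8 and 9, it makes at most $2\log_\alpha(1+Z)$ further non-silent mistakes in expectation. By Jensen's inequality, the total satisfies
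$$\mathbb E[N]\le k+1+2\log_\alpha(1+K)=k+O(m\log m).\qquad∎$$

## Appendix B. Proof of Theorem 11

It remains to prove (5). The class $\mathcal R_{3,d}$ has $3^d\le2^n$ teachers, where $n:=2d$. For integers $i$ and $R$, define
$$\Delta(i):=\begin{cases}2^{i-n}&\text{if }i\le n,\\i-n+1&\text{if }i\ge n,\end{cases}\qquad\Gamma(R):=\sum_{i\le R}\Delta(i).$$
Then $\Delta(i+1)\le2\Delta(i)$, $\Delta(i+1)\le\Delta(i)+1$ and $\Gamma(R)\ge(R-n)_+^2/2$. The function $\Gamma$ joins the exponential and quadratic potentials of expert prediction (Cesa-Bianchi and Lugosi, 2006).

Let $R_h$ be the number of mistakes so far minus the number of rounds that contradicted $h$. Let $Z:=\sum_h\Gamma(R_h)$, which is initially at most $2$. The learner predicts with the weights $W_y:=\sum_{h:f_h(x)=y}\Delta(R_h)$, and draws $s$ uniformly from $\{1,2\}$.

Condition on the past and the adversary's current choice, with true label $y$. A correct round lowers $Z$ by $W-W_y$. A mistake increments $R_h$ for each uncontradicted teacher and leaves the other values unchanged.

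Given a mistake, it is silent with probability $1/2$. Let $\pi_h$ be the probability that $h$ is uncontradicted given a non-silent mistake. By Lemma 8, $\sum_h\pi_h\le1$. Given a mistake, the expected increase of $Z$ is thus at most
$$\begin{aligned}\sum_{h:f_h(x)=y}\Big(\frac{1-\pi_h}2+\pi_h\Big)\Delta(R_h+1)&\le\sum_{h:f_h(x)=y}\Big[(1-\pi_h)\Delta(R_h)+\pi_h\big(\Delta(R_h)+1\big)\Big]\\&\le W_y+1.\end{aligned}$$
By (4), the expected change of $Z$ in the round is at most $1-p_y$. Writing $\mu:=\mathbb E[M]$, we get $\mathbb E[Z]\le2+\mu$ at the end of the run.

In every run, some teacher has $R_h\ge M-k$. Jensen's inequality gives $(\mu-k-n)_+^2\le4+2\mu$. Solving this inequality yields $\mu\le k+n+1+\sqrt{2k+2n+5}$. ∎

## Appendix C. Proof of the oblivious bound in Theorem 13

Like Iverson et al. (2026), we combine random exploration with exponential weights. The difference is that we keep only teachers that are revealed frequently. If the true teacher is revealed rarely, then most rounds are exceptions, and a constant prediction is good enough.

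**Probes.** A *probe* is a round in which the learner outputs a uniformly random pair from the history. A probe *names* $h$ if it is a non-silent mistake that does not contradict $h$. In $\mathcal T_3$ and in $\mathcal R_{3,d}$, a probe names at most one teacher. Outside the exception set $B$, it names $h^*$ with probability $1/3$ and never names another teacher.

**The learner.** Let $\varepsilon:=1/\sqrt k$, $t_0:=10$ and $t_{i+1}:=\lceil1.2\,t_i\rceil\le1.3\,t_i$. Let $J$ be the first index with $t_J\ge100k$. Each round up to $t_J$ is a probe with probability $\varepsilon$, independently. The other rounds up to $t_0$ are played arbitrarily.

For $i<J$, epoch $i$ consists of the rounds in $(t_i,t_{i+1}]$. Its experts are the three constant labelings and all teachers named at least $\varepsilon t_i/48$ times by round $t_i$. The learner runs a fresh copy of exponential weights on the labels of the epoch, and follows it whenever it does not probe.

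After round $t_J$, the learner follows the teacher that was named most often. If this teacher makes $k+1$ further label errors, or if no teacher was named, the learner starts the adaptive learner of Theorem 7 or Theorem 13 afresh.

We may assume that the horizon is at least $t_J$, since appending non-exception rounds cannot reduce the number of mistakes.

**The cost of probes and aggregation.** The probes cost at most $\varepsilon t_J=O(\sqrt k)$ in expectation. With $K$ experts and $L$ rounds, exponential weights has expected regret at most $\sqrt{(L/2)\ln K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

There are $\varepsilon t_i$ probes by round $t_i$ in expectation, so each epoch has at most $51$ experts in expectation. By concavity, the total expected regret to the best expert of each epoch is $O(\sum_{i<J}\sqrt{t_i})=O(\sqrt k)$.

**The best experts.** Let $g(t)$ be the number of non-exception rounds up to $t$. Let $i^*$ be the last index $i<J$ with $g(t_i)\le t_i/8$, and set $i^*:=-1$ if there is none. If $i^*\ge0$, then
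$$g(t_{i^*+1})\le t_{i^*+1}-\tfrac78t_{i^*}\le\tfrac13t_{i^*+1}.$$
In each epoch, the best constant labeling errs on at most two thirds of the rounds. Hence the best experts of epochs $0,\dots,i^*$ together make at most $|B\cap[1,t_{i^*+1}]|$ errors.

For $i>i^*$, the number of times $h^*$ is named by round $t_i$ dominates a binomial variable with mean at least $\varepsilon t_i/24$. By a Chernoff bound, $h^*$ is missing from epoch $i$ with probability at most $e^{-\varepsilon t_i/192}$. When it is present, it errs only on rounds in $B$. Since $t_i$ grows geometrically, the epochs from which it is missing cost at most
$$\sum_it_i\,e^{-\varepsilon t_i/192}=O(1/\varepsilon)$$
in expectation. The expected number of mistakes up to round $t_J$ is therefore at most $|B\cap[1,t_J]|+O(\sqrt k)$.

**The remaining rounds.** By round $t_J$, the non-exception probes name $h^*$ at least $0.33\,\varepsilon t_J$ times in expectation. At most $0.01\,\varepsilon t_J$ probes fall in $B$ in expectation. Both counts are binomial, so Chernoff bounds show that $h^*$ is the most named teacher except with probability $e^{-\Omega(\sqrt k)}$.

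In that case, all later mistakes lie in $B$. Otherwise, the learner makes at most $k+1+2(k+r_k)=O(k)$ further mistakes in expectation, which contributes $O(1)$ overall. In total, $\mathbb E[M]\le|B|+O(\sqrt k)\le k+O(\sqrt k)$. ∎
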